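# Approachability in repeated games: A short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Tsitsiklis (2009) proved that checking Blackwell's approachability condition in a finite game with vector-valued rewards is NP-hard, even for the target set $\{0\}$, when the action sets and the reward dimension are part of the input. We give a proof that takes a few lines. One player names a clause of a Boolean formula, and the other simultaneously names a literal. The reward is the literal, written as a signed unit vector, if it occurs in the clause, and is zero otherwise. The origin is excludable exactly when the formula is satisfiable. The construction adapts a turn-based game of Chatterjee, Doyen, Henzinger, and Raskin (2010) to simultaneous moves. It also yields the hardness results of Mannor and Tsitsiklis for the nonnegative orthant and for their Stackelberg variant.

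*JEL classification:* C73; C79

## 1. Introduction

Two players, a decision maker ($P_1$) and an adversary ($P_2$), repeatedly play a finite game whose rewards are vectors. A set $D$ is approachable if $P_1$ can drive the average reward to $D$ whatever $P_2$ does, and excludable if $P_2$ can keep it away from $D$. Blackwell (1956) characterized the closed convex sets that are approachable. Mannor and Tsitsiklis (2009, Theorem 2.2) showed that testing this characterization is NP-hard, already for $D=\{0\}$. Later work quotes their result (see, e.g., Perchet, 2014; AmaniHamedani and Walton, 2026), and we know of no other proof of it. The purpose of this note is to give a simpler one.

The problem amounts to solving a system of strict bilinear inequalities in a direction $d$ and a mixed action $q$. The original reduction from 3SAT represents each Boolean variable by two coordinates of $d$. It uses one family of inequalities to make the coordinates positive, a second to push one member of each pair below a threshold, and a third to encode the clauses. We represent a truth value by the *sign* of a single coordinate. A number cannot be both positive and negative, so consistency needs no constraints. One inequality per clause remains, and there are no thresholds or constants to choose.

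The closest earlier construction is due to Chatterjee et al. (2010, Lemma 7), who used it to prove coNP-hardness of turn-based multidimensional energy and mean-payoff games. There, $P_1$ chooses a clause, and $P_2$, having seen it, chooses one of its literals. The coordinate of that literal gains one unit and the coordinate of its negation loses one. We take the clause-versus-literal idea and the opposite rewards from them. Their adversary must see the clause in order to move, which Blackwell's model does not allow. Our addition is to let her name any literal, with reward zero when it misses the clause. A miss undoes none of her progress, so she can simply guess among the true literals.

Section 2 recalls the model and proves the theorem. It also gives explicit strategies, so that the conclusions about the repeated game can be checked without Blackwell's theorem. Section 3 applies the same game to the Stackelberg variant, for which Mannor and Tsitsiklis (2009, Theorem 3.2) used a second reduction, through a problem of covering space by cones. None of our proofs relies on a result of their paper.

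## 2. The case of simultaneous actions

### 2.1. Model and background

A game consists of finite action sets $\mathcal A$ and $\mathcal B$, for $P_1$ and $P_2$ respectively, and a reward function $M:\mathcal A\times\mathcal B\to\mathbb Q^k$. At stage $t$ the players choose $a_t$ and $b_t$ simultaneously. A strategy maps the past actions of both players to a mixed action, and the randomizations are independent. We write

$$m_t=M(a_t,b_t),\qquad s_t=m_1+\dots+m_t,\qquad \hat m_t=s_t/t,$$

with $s_0=0$. The Euclidean distance from $y$ to a set $D$ is denoted by $\rho(y,D)$.

**Definition 2.1.** A set $D\subset\mathbb R^k$ is *approachable* if $P_1$ has a strategy under which, for every $\varepsilon>0$,

$$\mathbf P\Big(\sup_{t\ge t_0}\rho(\hat m_t,D)>\varepsilon\Big)\to0\quad\text{as }t_0\to\infty,$$

uniformly over the strategies of $P_2$. It is *excludable* if $P_2$ has a strategy under which, for some $\varepsilon>0$,

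$$\mathbf P\Big(\inf_{t\ge t_0}\rho(\hat m_t,D)<\varepsilon\Big)\to0\quad\text{as }t_0\to\infty,$$

uniformly over the strategies of $P_1$.

The two properties are incompatible. Let $\Delta(\mathcal B)$ be the set of probability vectors on $\mathcal B$, and let $M(a,q)=\sum_b q_bM(a,b)$ for $q\in\Delta(\mathcal B)$. The following result is due to Blackwell (1956); see also Perchet (2014).

**Theorem 2.1.** *A nonempty closed convex set is approachable if it meets the convex hull of $\{M(a,q)\mid a\in\mathcal A\}$ for every $q\in\Delta(\mathcal B)$. Otherwise it is excludable.*

The origin lies outside the convex hull of finitely many points exactly when some linear function is positive at all of them. Hence $\{0\}$ is excludable exactly when the following problem has the answer "yes."

**EXCLUDABILITY.** Given $(\mathcal A,\mathcal B,M)$, are there $d\in\mathbb R^k$ and $q\in\Delta(\mathcal B)$ such that

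$$d^\top M(a,q)>0,\qquad\forall a\in\mathcal A\,?\tag{1}$$

### 2.2. NP-hardness

Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$.

**Theorem 2.2.** *EXCLUDABILITY is NP-hard, even if every reward is $0$ or one of the vectors $\pm e_i$. In particular, deciding whether $\{0\}$ is approachable is NP-hard.*¹

**Proof.** We reduce from 3SAT, which is NP-complete (Karp, 1972). Take a formula with variables $x_1,\dots,x_k$. Identify the literal $x_i$ with $e_i$ and the literal $\bar x_i$ with $-e_i$. Let $\mathcal B$ be the set of the $2k$ literals, let $\mathcal A$ be the set of clauses, each viewed as a subset of $\mathcal B$, and define, in polynomial time,

$$M(a,b)=\begin{cases}b,& b\in a,\\ 0,& b\notin a.\end{cases}\tag{2}$$

Condition (1) becomes

$$\sum_{b\in a}q_b\,d^\top b>0\qquad\text{for every clause }a.\tag{3}$$

Suppose that $(d,q)$ satisfies (3). Since $q\ge0$, every clause contains a literal $b$ with $d^\top b>0$. Set $x_i$ to true if and only if $d_i>0$. Every literal with $d^\top b>0$ is then true, so the formula is satisfied.

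Conversely, take a satisfying assignment. Let $d_i=1$ if $x_i$ is true and $d_i=-1$ otherwise, and let $q$ be uniform on the $k$ true literals. Each true literal has $d^\top b=1$. The sum in (3) is therefore $1/k$ times the number of true literals in $a$, which is positive. $\square$

¹ *Approachability is the complementary question, so it is coNP-hard under many-one reductions and NP-hard under Turing reductions. The second sentence of the theorem is to be read in this sense, both here and in Mannor and Tsitsiklis (2009).*

The case of an orthant, which is Corollary 2.2 of Mannor and Tsitsiklis (2009), follows at once.

**Corollary 2.1.** *Deciding whether the nonnegative orthant is excludable is NP-hard.*

**Proof.** Replace each reward $M(a,b)$ by $(M(a,b),-M(a,b))\in\mathbb R^{2k}$. The distance from $(y,-y)$ to the nonnegative orthant equals $\|y\|$. Thus the orthant is excludable in the new game if and only if $\{0\}$ is excludable in the old one. $\square$

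### 2.3. Explicit strategies

The proof of Theorem 2.2 is complete, and Blackwell's theorem served only to translate (1) into a statement about the repeated game. For the game (2), this translation can also be done by hand. Part (a) below uses Blackwell's squared-distance argument, and part (b) uses a standard exponential moment bound.

**Proposition 2.1.** *Consider the game (2).*

*(a) If the formula is unsatisfiable, then $P_1$ has a pure strategy that guarantees $\|\hat m_t\|\le1/\sqrt t$ for all $t$ and all sequences of actions of $P_2$. In particular, $\{0\}$ is approachable.*

*(b) If the formula is satisfiable, then $\{0\}$ is excludable, with $\varepsilon=1/(2k^{3/2})$, by a strategy that ignores the actions of $P_1$.*

**Proof.** (a) At stage $t$, set $x_i$ to true if and only if the $i$th coordinate of $s_{t-1}$ is positive. Let $P_1$ play the first clause $a_t$ that this assignment violates. Every $b\in a_t$ is false, and so satisfies $s_{t-1}^\top b\le0$. Hence $s_{t-1}^\top m_t\le0$ whatever $P_2$ plays, and

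$$\|s_t\|^2=\|s_{t-1}\|^2+2s_{t-1}^\top m_t+\|m_t\|^2\le\|s_{t-1}\|^2+1.$$

It follows that $\|s_t\|^2\le t$.

(b) Let $d\in\{-1,1\}^k$ and $q$ be constructed from a satisfying assignment as above, and let $P_2$ draw each $b_t$ independently from $q$. Then $d^\top m_t\in\{0,1\}$. Given the past and $a_t$, the value $1$ has probability at least $1/k$, so the conditional expectation of $2^{-d^\top m_t}$ is at most $1-1/(2k)\le e^{-1/(2k)}$. By induction, $\mathbf E[2^{-d^\top s_t}]\le e^{-t/(2k)}$. Since $\|d\|=\sqrt k$, Markov's inequality gives

$$\mathbf P\big(\|\hat m_t\|<\varepsilon\big)\le\mathbf P\Big(d^\top s_t\le\frac t{2k}\Big)\le\Big(\frac2e\Big)^{t/(2k)}.$$

This bound is summable in $t$ and does not depend on the strategy of $P_1$. A union bound over $t\ge t_0$ completes the proof. $\square$

## 3. The Stackelberg variant

### 3.1. The model

Suppose now that $P_2$ observes $a_t$ before choosing $b_t$. Proposition 2.1 holds without change: part (a) allows arbitrary actions of $P_2$, and the strategy in part (b) remains available to her. Deciding whether $\{0\}$ is excludable is therefore NP-hard in this model too. By the proof of Corollary 2.1, the same is true for the nonnegative orthant.

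Mannor and Tsitsiklis (2009) state their result for this model in terms of the following problem, which we write with $d$ replaced by $-d$.

**S-EXCLUDABILITY.** Given $(\mathcal A,\mathcal B,M)$, are there $d\in\mathbb R^k$ and $f:\mathcal A\to\mathcal B$ such that $d^\top M(a,f(a))>0$ for all $a\in\mathcal A$?

### 3.2. NP-completeness

With sequential moves, the game (2) is essentially that of Chatterjee et al. (2010), and the hardness argument below is a version of theirs.

**Theorem 3.1.** *S-EXCLUDABILITY is NP-complete, and remains so if $|\mathcal B|=2$.*

**Proof.** As in Mannor and Tsitsiklis (2009), the map $f$ serves as a certificate. After rescaling $d$, one has to test the feasibility of the linear system $d^\top M(a,f(a))\ge1$, $a\in\mathcal A$, which takes polynomial time (Khachiyan, 1979).

For hardness, consider the game (2). It is a "yes" instance exactly when there is some $d$ such that every clause contains a literal $b$ with $d^\top b>0$. The signs of such a $d$ give a satisfying assignment. Conversely, a satisfying assignment, written as a vector in $\{-1,1\}^k$, is such a $d$.

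To leave $P_2$ with two actions, we use the familiar device of splitting a clause. For each clause $a=\{b^1,b^2,b^3\}$, with repetitions allowed, add a coordinate $y_a$ and impose the two requirements

$$\big(d^\top b^1>0\ \text{ or }\ y_a>0\big),\qquad\big(d^\top b^2-y_a>0\ \text{ or }\ d^\top b^3-y_a>0\big).$$

Make each requirement an action of $P_1$, whose two rewards are the coefficient vectors of its two linear forms in $(d,y)$. The resulting instance has the answer "yes" exactly when some $(d,y)$ meets all the requirements.

The two requirements for $a$ imply that $d^\top b^j>0$ for some $j$, so any solution gives a satisfying assignment. Conversely, let $d\in\{-1,1\}^k$ encode a satisfying assignment. Both requirements hold if we take $y_a=-2$ when $b^1$ is true, and $y_a=1/2$ otherwise. $\square$
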